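# A Short Proof that Power Iteration Minimizes Internal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwald, Li, and Schudy showed that a learner can achieve no internal regret against an adaptive adversary by taking one step of power iteration per round instead of solving for a fixed point. With $n$ actions, they bound the average regret after $t$ rounds by $O(\sqrt{n}\,t^{-1/10})$. We give a short, self-contained proof of their theorem, which also improves the bound to $\sqrt{5n}\,t^{-1/6}$.

The proof passes the latest reward vector backward through the matrices that the learner actually used. This produces a sequence of numbers that changes slowly and whose squares are controlled by a telescoping sum, so its last term cannot be large. No convergence theorem for Markov chains is needed, and there is no parameter to tune.

## 1 Introduction

In an *online decision problem* (ODP), a learner repeatedly picks one of $n$ actions while an adversary sets the rewards. The learner has *internal regret* if it would have earned more by playing some action $b$ on all the occasions when it played $a$. Algorithms that drive the average of this regret to zero are called no-internal-regret (NIR) algorithms. They matter in game theory because, when every player uses one, the empirical distribution of play approaches the set of correlated equilibria [FV97, HMC00].

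The usual NIR algorithms assemble their regrets into a stochastic matrix $P_t$ and play a fixed point of it. Hart and Mas-Colell [HMC00] avoid the fixed point by moving a pure action one step along a Markov chain each round. Cahn [Cah04] extends their analysis to opponents that react only weakly to any single action, and Young [You04] proposes moving a mixed action instead. Greenwald, Li, and Schudy [GLS08] (hereafter, GLS) study a parameter-free version of the update $q_{t+1}=q_tP_t$, which they name Power Iteration (PI). Their main result, Theorem 4 of [GLS08], is that PI is NIR against an adaptive adversary, with average regret $O(\sqrt n\,t^{-1/10})$.

The only earlier proof of this result that we know is that of GLS, which follows the plan of [HMC00] and has three parts. First, a potential inequality is developed for regret vectors that are $W$ rounds old. Second, the product of the last $W$ matrices is compared with the $W$th power of a single matrix. Third, consecutive powers of that matrix are shown to be close. The errors are then balanced by taking $W=t^{2/5}$. The third part is the hardest, because PI's matrix can have a zero on its diagonal. GLS handle it with a random time change of an auxiliary Markov chain, two tail estimates, and a coupling bound for sums of geometric random variables.

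Our argument dispenses with all three parts. We bound the growth of the regret by the learner's latest step, $q_{t+1}-q_t$, and we bound that step directly by a variance calculation. Small diagonal entries cause no trouble, for an elementary reason: *after one step of PI, the probability of an action is at most the corresponding diagonal entry of the matrix just applied.*

Several ingredients are borrowed. The quadratic potential goes back to Blackwell [Bla56] and is used in [HMC00, GLS08], as is the slow variation of $P_t$. Pairing the instantaneous regret with the updated regret vector is familiar from external regret matching (see, e.g., [NAZS26]). The telescoping of variances is a standard martingale identity; Touri and Nedić [TN14] use it to study products of stochastic matrices. Our last step, telescoping a cube, is a discrete form of an argument for Barbălat-type lemmas in control theory [Tao97, FW16]. Our contribution is to find a sequence to which these tools apply, and to use the observation above in place of a lower bound on the diagonal.

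Section 2 fixes notation, and Section 3 presents PI and the theorem. Section 4 contains the potential inequality. Section 5 completes the proof, and Section 6 comments on it.

## 2 Formalism

We work in the model of GLS. There are $n\ge2$ pure actions. A mixed action is a probability row vector, and a reward vector is a column vector in $[0,1]^n$. In round $t$, the learner draws a pure action $a_t$ from its mixed action $q_t$ and then sees the reward vector $\pi_t$. The adversary is *adaptive*: an ODP specifies each $\pi_t$ as an arbitrary function of $a_1,\dots,a_{t-1}$.

For $a\ne b$, the *internal transformation* $\phi^{(a,b)}$ is the stochastic matrix obtained from the identity $I$ by moving the $1$ in row $a$ to column $b$. Let $\Phi$ be the set of these matrices. The instantaneous and cumulative regret vectors, indexed by $\phi\in\Phi$, are

$$(r_t)_\phi=q_t(\phi-I)\pi_t,\qquad R_t=\sum_{s=1}^t r_s .$$

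Replacing $q_t$ by the point mass at $a_t$ gives their pure-action counterparts, $\hat r_t$ and $\hat R_t$.

**Definition 1** *An algorithm exhibits* no internal regret *if for each $\epsilon>0$ there is a $t_0$ such that, in every ODP,*

$$\Pr\Big[\max_{\phi\in\Phi}(\hat R_t)_\phi\ge\epsilon t\ \text{ for some } t>t_0\Big]<\epsilon .$$

For a vector $v$, we write $v^+$ for its componentwise positive part and $v^2$ for its componentwise square. The dot product is denoted by $\bullet$. Entries indexed by actions are written $q(a)$ and $P(a,b)$.

## 3 Algorithm

PI averages the internal transformations, weighting each by its positive regret. Let

$$N_t=\sum_{\phi\in\Phi}(R_t^+)_\phi\,\phi,\qquad D_t=\sum_{\phi\in\Phi}(R_t^+)_\phi .$$

**Algorithm 1** Power Iteration [GLS08]

> Start from any mixed action $q_1$. In round $t=1,2,\dots$:
>
> 1. Play an action $a_t$ drawn from $q_t$.
> 2. Observe $\pi_t$ and compute $R_t$.
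> 3. Set $P_t=N_t/D_t$ and $q_{t+1}=q_tP_t$.

When $D_t=0$, we allow $P_t$ to be any stochastic matrix, so the result does not depend on a convention for this case. The identity $N_t=D_tP_t$ always holds. It is convenient to add a round zero, with $R_0=0$, $P_0=I$, and $q_0=q_1$.

**Theorem 2** *PI exhibits no internal regret against an adaptive adversary. Moreover, along every history and for all $t\ge1$,*

$$\left\|\frac{R_t^+}{t}\right\|_\infty\le\left\|\frac{R_t^+}{t}\right\|_2\le\sqrt{5n}\;t^{-1/6}.$$

Since $t^{-1/6}\le t^{-1/10}$, this contains Theorem 4 of GLS.

## 4 General Analysis

The following inequality holds for every learning algorithm. It linearizes the potential at the end of a round, so there is no second-order error term.

**Lemma 3** *For all $t\ge1$,*

$$\|R_t^+\|_2^2-\|R_{t-1}^+\|_2^2\le 2\,q_t(N_t-D_tI)\pi_t .$$

**Proof:** The function $R\mapsto\|R^+\|_2^2$ is convex, with gradient $2R^+$. Hence the left side is at most $2R_t^+\bullet r_t$. This equals the right side by the definitions of $r_t$, $N_t$, and $D_t$. ■

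We also record that regrets change slowly. The $\phi^{(a,b)}$ entry of $r_s$ is $q_s(a)(\pi_s(b)-\pi_s(a))$, so $\|r_s\|_1\le n$. Therefore

$$|D_s-D_{s-1}|\le\|R_s^+-R_{s-1}^+\|_1\le n,\qquad D_s\le ns. \tag{1}$$

## 5 Analysis of PI

For PI, we have $q_t(N_t-D_tI)=D_t(q_{t+1}-q_t)$. Everything therefore rests on a bound for a single step.

**Lemma 4** *For all $t\ge1$, $\;D_t(q_{t+1}-q_t)\pi_t\le\frac52\,n\,t^{2/3}$.*

We derive the theorem first, and then return to the lemma.

**Proof of Theorem 2:** Summing Lemma 3 over time and applying Lemma 4 gives

$$\|R_t^+\|_2^2\le\sum_{s=1}^t5ns^{2/3}\le5nt^{5/3},$$

which is the stated bound.

The passage to pure actions is the usual one. The Hoeffding–Azuma inequality [Azu67] says that a sum of $t$ martingale differences, each bounded in absolute value by $c$, is at least $\lambda>0$ with probability at most $e^{-\lambda^2/(2c^2t)}$. Both $q_t$ and $\pi_t$ are determined before $a_t$ is drawn, so the variables $(\hat r_t-r_t)_\phi$ are martingale differences bounded by $2$. Once $\sqrt{5n}\,t_0^{-1/6}\le\epsilon/2$, the event in Definition 1 requires $(\hat R_t-R_t)_\phi\ge\epsilon t/2$ for some $\phi$ and some $t>t_0$. Its probability is then at most $n^2\sum_{t>t_0}e^{-\epsilon^2t/32}$. This is below $\epsilon$ for a large enough $t_0$ that depends only on $n$ and $\epsilon$. ■

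To prove Lemma 4, we need two properties of the regret matrices: they vary slowly, and their diagonals nearly dominate the mixed action.

**Lemma 5** *For every $s\ge1$, mixed action $x$, vector $f\in[0,1]^n$, and action $a$,*

$$D_s\,|x(P_s-P_{s-1})f|\le n, \tag{2}$$

$$D_s\,q_s(a)\le D_sP_s(a,a)+n. \tag{3}$$

**Proof:** Because $N_s=D_sP_s$ and $N_{s-1}=D_{s-1}P_{s-1}$,

$$D_s(P_s-P_{s-1})=\sum_{\phi\in\Phi}(R_s^+-R_{s-1}^+)_\phi\,(\phi-P_{s-1}).$$

Both $x\phi f$ and $xP_{s-1}f$ lie in $[0,1]$, so (2) follows from (1).

If $D_{s-1}=0$, then $D_s\le n$ and (3) is immediate. Otherwise, $P_{s-1}$ is an average of internal transformations. Each column of an internal transformation either is zero or has a $1$ on the diagonal, so each diagonal entry is a largest entry of its column. Averaging preserves this property, and hence

$$q_s(a)=(q_{s-1}P_{s-1})(a)\le P_{s-1}(a,a).$$

Now apply (2) with $x$ and $f$ equal to the $a$th unit vectors. ■

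**Proof of Lemma 4:** Fix a history through round $t$. Pass the last reward vector backward by setting

$$f_{t+1}=\pi_t,\qquad f_s=P_sf_{s+1}\quad(s=t,\dots,1).$$

All these vectors lie in $[0,1]^n$. For $0\le s\le t$, define

$$u_s=(q_{s+1}-q_s)f_{s+1}\in[-1,1],\qquad z_s=D_su_s .$$

Then $z_0=0$, and $z_t$ is the quantity to be bounded.

*The increments of $z$ are small.* Let $1\le s\le t$. Since $q_{s+1}f_{s+1}=q_sP_sf_{s+1}=q_sf_s$,

$$u_s-u_{s-1}=q_{s-1}f_s-q_sf_{s+1}=q_{s-1}(P_s-P_{s-1})f_{s+1}.$$

By (2) and (1),

$$|z_s-z_{s-1}|\le D_s|u_s-u_{s-1}|+|D_s-D_{s-1}|\le2n. \tag{4}$$

*The sum of the squares of $z$ is small.* Fix $1\le s\le t$, and write $q,P,N,D,f$ for $q_s,P_s,N_s,D_s,f_{s+1}$. The variance of $f$ under row $a$ of $P$ is

$$\big(P(f^2)\big)(a)-f_s(a)^2=\sum_{b<c}P(a,b)P(a,c)\,\big(f(b)-f(c)\big)^2 .$$

Keeping only the pairs that contain $a$, and averaging over $a$ with weights $q(a)$, we obtain

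$$v_s:=q_{s+1}f_{s+1}^2-q_sf_s^2\;\ge\;\sum_{a\ne b}q(a)P(a,a)P(a,b)\,\big(f(b)-f(a)\big)^2. \tag{5}$$

On the other hand,

$$z_s=q(N-DI)f=\sum_{a\ne b}N(a,b)\,q(a)\,\big(f(b)-f(a)\big).$$

Every internal transformation has exactly one off-diagonal $1$, so $\sum_{a\ne b}N(a,b)=D$. Applying Cauchy–Schwarz, then (3), and then (5) with $N=DP$, gives

$$\begin{aligned}
z_s^2&\le D\sum_{a\ne b}N(a,b)\,q(a)^2\,\big(f(b)-f(a)\big)^2\\
&\le\sum_{a\ne b}N(a,b)\,q(a)\,\big(DP(a,a)+n\big)\big(f(b)-f(a)\big)^2\\
&\le D^2v_s+nD .
\end{aligned}$$

The $v_s$ are nonnegative, and their sum telescopes to $q_{t+1}f_{t+1}^2-q_1f_1^2\le1$. Since every $D_s$ is at most $nt$,

$$\sum_{s=1}^tz_s^2\le2n^2t^2. \tag{6}$$

*Hence $z_t$ is small.* For real $x$ and $y$, we have $x^3-y^3=(x-y)(x^2+xy+y^2)\le\frac32|x-y|(x^2+y^2)$. Using $z_0=0$, (4), and (6),

$$z_t^3=\sum_{s=1}^t(z_s^3-z_{s-1}^3)\le3n\sum_{s=1}^t(z_s^2+z_{s-1}^2)\le12\,n^3t^2 .$$

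The lemma follows because $12<(5/2)^3$. ■

## 6 Discussion

The regret bound is deterministic. The vectors $f_s$ depend on rounds later than $s$, but they enter only through algebra on a fixed history, so the adversary's adaptivity plays no role. The one outside result we use is the Hoeffding–Azuma inequality, which serves, as it does for GLS, only to pass from mixed actions to pure ones.

The Markov chain estimate behind the original proof, Lemma 10 of GLS, is a by-product of our calculation. Let $P$ be any stochastic matrix with trace at least $n-1$, and let $q_s=q_0P^s$ for a mixed action $q_0$. The off-diagonal entries of $P$ sum to at most $1$. Also $P(b,a)\le1-P(b,b)\le P(a,a)$ for $b\ne a$, so $q_s(a)\le P(a,a)$ for $s\ge1$. For any terminal vector $f_{t+1}\in[0,1]^n$, the numbers $u_s$ are now all equal, and the same Cauchy–Schwarz step gives $u_s^2\le v_s$. Thus $tu_t^2\le1$, which means that

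$$\|q_0(P^{t+1}-P^t)\|_1\le2/\sqrt t .$$

We do not claim that the exponent $1/6$ is optimal. It would be interesting to know whether, for fixed $n$, PI attains the $t^{-1/2}$ rate of the algorithms that compute exact fixed points.
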